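\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lbbr}{\{\!\!\{}
\newcommand{\rbbr}{\}\!\!\}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\title{Simplifying the Proof of the $(k,t)$-FWL Hierarchy\\ by Rethinking What the Colors Determine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
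\maketitle

\begin{abstract}
The $(k,t)$-FWL test of Feng et al.\ stores colors of $k$-tuples and aggregates over $t$ further nodes. Their main theorem places these tests in a hierarchy: (1) $(k,t)$-FWL decides isomorphism of graphs with at most $k+t$ nodes; (2) its power is at most that of $(k+t)$-WL, with equality for $t=1$; (3) its power increases strictly with both $k$ and $t$. The original proof takes nine lemmas and relies on three results from the literature. We prove the whole theorem from the definitions by two short inductions. The first identifies the graph invariants that a test computes, and gives all the comparisons at once. The second shows that these invariants cannot detect a clique on $k+t+1$ nodes, and gives both separations. No external result is used. In particular, the equivalence of $k$-FWL with $(k+1)$-WL and the required Cai-F\"urer-Immerman lower bound are proved along the way.
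\end{abstract}

\section{Introduction}
The Weisfeiler-Lehman (WL) tests and their folklore variants (FWL) are the usual measure of the expressive power of graph neural networks~\citep{xu,morris19}. Since the $k$-dimensional tests store $n^k$ colors, moving up their hierarchy is expensive. Feng et al.~\citep{feng} introduced $(k,t)$-FWL and proved that, with only $n^k$ stored colors, increasing $t$ gives a strict hierarchy that ends in a complete isomorphism test. Their result consists of Proposition~3.1, Theorem~3.2 and Proposition~3.3 of~\citep{feng}, which we collect as Theorem~\ref{thm:main}.

Two things make its proof long. First, the theorem contains four comparisons between tests, and each is treated separately. The upper bound by $(k+t)$-WL goes through lemmas on pooling and on permuting positions. Its converse for $t=1$ is cited. Monotonicity in $t$ takes another induction, and monotonicity in $k$ takes a further one, which is sketched. Second, strictness requires showing that the tests compute shortest path distances, together with two cited facts about a pair of Cai-F\"urer-Immerman (CFI) graphs~\citep{cfi,morris20}: WL fails on the pair, and only one of the two graphs has a large distance-two-clique. This suggests a question: \textbf{Is there a short proof of the entire hierarchy that imports nothing?}

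For the comparisons, we consider the class $\cF_{k,t}$ of functions built from isomorphism types by pooling steps that involve at most $k+t$ nodes and leave at most $k$ of them free. One induction shows that this class has the power of $(k,t)$-FWL and, for $t=1$, of $(k+1)$-WL. Every comparison then becomes an inclusion of classes that holds by definition. For strictness, we take the CFI graphs without edge nodes~\citep{furer,roberson}. These differ in an ordinary clique, so distances are not needed. A second induction, whose main step is to correct one parity bit in each row of a matrix, shows that $\cF_{k,t}$ cannot tell them apart.

\section{Preliminaries}
\textbf{Notations.} Graphs are finite, nonempty, simple and undirected, and may have node colors. We write $[m]=\{1,\ldots,m\}$ and use $\lbbr\cdot\rbbr$ for multisets. A tuple of nodes remembers the graph it comes from, and $V$ is the node set of that graph. Thus a function on $0$-tuples is a function on graphs. For an $m$-tuple $\bp$ and $\sigma\in[m]^r$, we call $\bp_\sigma=(p_{\sigma_1},\ldots,p_{\sigma_r})$ a \emph{selection} from $\bp$. A selection may omit, repeat and reorder entries. The \emph{isomorphism type} $\tp(\bp)$ records the color of each entry, which pairs of entries are equal, and which are adjacent. The \emph{histogram} of a function $f$ on $r$-tuples is $\lbbr f(\bv)\mid\bv\in V^r\rbbr$. As in~\citep{feng}, a \emph{hierarchical multiset} pools one node at a time:
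\[
\lbbr f(\bw)\mid \bw\in V^s\rbbr_s=\lbbr\cdots\lbbr\,\lbbr f(\bw)\mid w_1\in V\rbbr\mid w_2\in V\rbbr\cdots\mid w_s\in V\rbbr .
\]

\textbf{The $m$-WL test.} This test colors $m$-tuples. Let $\bp_{w/j}$ be $\bp$ with $w$ in place of $p_j$, and let HASH be injective. The colors are $\cC^0=\tp$ and
\begin{equation}\label{eq:wl}
\cC^{l+1}(\bp)=\text{HASH}\Big(\cC^l(\bp),\ \big(\lbbr \cC^l(\bp_{w/j})\mid w\in V\rbbr\big)_{j\in[m]}\Big).
\end{equation}

\textbf{The $(k,t)$-FWL test.} Throughout, $k\ge2$ and $t\ge1$. This test colors $k$-tuples, by $\cC^0=\tp$ and
\begin{equation}\label{eq:fwl}
\cC^{l+1}(\bv)=\text{HASH}\Big(\cC^l(\bv),\ \lbbr\big(\cC^l(\bu)\mid\bu\in Q^F_{\bw}(\bv)\big)\mid\bw\in V^t\rbbr_t\Big).
\end{equation}
The \emph{neighborhood tuple} $Q^F_{\bw}(\bv)$ lists, in a fixed order, all results of overwriting $j$ entries of $\bv$ by a subsequence of $j$ entries of $\bw$, for $0\le j\le\min(k,t)$. So it has one member for each set of $k$ positions of $(\bv,\bw)$, consisting of the entries at those positions in a fixed order. We use nothing else about it. The case $t=1$ is $k$-FWL.

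\textbf{Comparing tests.} A test \emph{distinguishes} $G$ and $H$ if the histograms of some $\cC^l$ differ. Each iteration refines the partition of the tuples of both graphs by color, so this partition eventually stops changing. The coloring is then \emph{stable}, and it is equivalent to compare the histograms at that point. We write $\cA\preceq\cA'$ if $\cA'$ distinguishes every pair that $\cA$ does. We write $\cA\simeq\cA'$ if the converse also holds, and $\cA\prec\cA'$ if it fails.

\section{Rethinking the proof of the $(k,t)$-FWL hierarchy}
\subsection{Rethinking the comparison between tests}
Different tests color tuples of different lengths and arrange the entries in different orders. A direct comparison has to translate between these formats. We therefore ask:

\medskip
\centerline{\textbf{\textit{Can we describe the power of a test without referring to its colors?}}}
\medskip

Equations~(\ref{eq:wl}) and~(\ref{eq:fwl}) use the same operations. They start from isomorphism types, combine known values, and pool over nodes. We allow these operations in any order and restrict only the size of a pooling step.

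\begin{definition}\label{def:features}
The class $\cF_{k,t}$ of \textbf{$(k,t)$-features} consists of the functions on tuples generated by the following rules. Each feature has a fixed arity $r\ge0$.
\begin{enumerate}[label=(R\arabic*),leftmargin=36pt]
\item \textbf{Types.} For every $r$, the function $\tp$ on $r$-tuples is a feature.
\item \textbf{Combination.} If $f_1,\ldots,f_a$ are features, then so is $\bv\mapsto\Phi\big(f_1(\bv_{\sigma^1}),\ldots,f_a(\bv_{\sigma^a})\big)$, for any function $\Phi$ and any fixed selections of the appropriate lengths.
\item \textbf{Pooling.} If $f$ is a feature of arity $r+s$, where $s\geq 1$, $r\le k$ and $r+s\le k+t$, then $\bv\mapsto\lbbr f(\bv,\bw)\mid\bw\in V^s\rbbr_s$ is a feature of arity $r$.
\end{enumerate}
We say that $\cF_{k,t}$ \emph{separates} $G$ and $H$ if $f(G)\ne f(H)$ for some $f\in\cF_{k,t}$ of arity $0$.
\end{definition}

The parameters occur only in the two inequalities of (R3), so
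\begin{equation}\label{eq:incl}
\cF_{k,t}\subseteq\cF_{k',t'}\qquad\text{whenever } k\le k' \text{ and } k+t\le k'+t'.
\end{equation}
Moreover, \textbf{the histogram of a $(k,t)$-feature of arity at most $k+t$ is a $(k,t)$-feature}: pool all arguments by (R3), and forget the nesting by (R2).

\begin{proposition}\label{pro:char}
Let $\cA$ be $(k,t)$-FWL, or let $t=1$ and let $\cA$ be $(k+1)$-WL. Then $\cA$ distinguishes two graphs if and only if $\cF_{k,t}$ separates them.
\end{proposition}

The proof is in Appendix~\ref{app:char}. Its induction hypothesis says that the stable colors visible on a $(k+t)$-tuple determine the value of a feature on \emph{every} selection from that tuple. This removes the need for lemmas about permuting or shortening tuples, and lets one argument serve both tests.

\subsection{Rethinking the separating graphs}
The histogram of types of $(k+t)$-tuples is a $(k,t)$-feature. Hence increasing either parameter by one makes cliques on $k+t+1$ nodes visible, and one question remains:

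\medskip
\centerline{\textbf{\textit{Can a clique on $k+t+1$ nodes be hidden from all $(k,t)$-features?}}}
\medskip

A known variant of the CFI graphs~\citep{furer,roberson}, over a complete base graph, does this.

\begin{definition}\label{def:graphs}
Let $m\geq 2$ and $J=\{0,1,\ldots,m\}$. The nodes of $G_m$ are the pairs $(i,x)$ with $i\in J$, $x\in\mathbb{F}_2^J$, $x_i=0$ and $\sum_jx_j=0$. The nodes of $H_m$ are defined in the same way, except that $\sum_jx_j=1$ when $i=0$. We call $i$ the \emph{index} of $(i,x)$. Both graphs are uncolored, and in both,
\[
(i,x)\text{ is adjacent to }(j,y)\quad\Longleftrightarrow\quad i\ne j\ \text{ and }\ x_j=y_i .
\]
\end{definition}

For example, $G_2$ consists of two triangles and $H_2$ is a $6$-cycle.

\begin{proposition}\label{pro:pair}
Let $m=k+t$. Then $G_m$ has a clique on $m+1$ nodes and $H_m$ has none, but $\cF_{k,t}$ does not separate $G_m$ and $H_m$.
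\end{proposition}

The proof is in Appendix~\ref{app:pair}. A clique on $m+1$ nodes of $H_m$ would be a symmetric binary matrix with zero diagonal and an odd number of ones, which cannot exist. However, a row can always be made consistent with $m-1$ other rows, because one entry is left over to fix its parity.

\subsection{The hierarchy: combining the two propositions}
\begin{theorem}[Feng et al.~\citep{feng}]\label{thm:main}
Let $k\ge2$ and $t\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=28pt]
\item $(k,t)$-FWL distinguishes any two non-isomorphic graphs with at most $k+t$ nodes.
\item $(k,t)$-FWL $\preceq$ $(k+t)$-WL, and $(k,1)$-FWL $\simeq$ $(k+1)$-WL.
\item $(k,t)$-FWL $\prec$ $(k,t+1)$-FWL, and $(k,t)$-FWL $\prec$ $(k+1,t)$-FWL.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} derives the theorem from the two propositions in a few lines. Inclusion~(\ref{eq:incl}) also gives a comparison that is not stated in~\citep{feng}, namely $(k,t+1)$-FWL $\preceq$ $(k+1,t)$-FWL.

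\section{Related works}
\textbf{Logics and tensor languages.} Describing a WL test by a language with boundedly many variables is an idea of Immerman and Lander~\citep{il} and Cai, F\"urer and Immerman~\citep{cfi}. It yields $k$-FWL $\simeq(k+1)$-WL, which Grohe~\citep{grohe} also proves directly. The closest relative of Definition~\ref{def:features} is the tensor language of Geerts and Reutter~\citep{gr}, whose analysis builds on the correspondence with counting logic. Our class adapts this idea by bounding separately the number of variables that a pooling step leaves free. Ra{\ss}mann, Schindling and Schweitzer~\citep{rss} study a different two-parameter restriction, in which some variables cannot be requantified.

\textbf{Game-based methods.} Zhou and Zhang~\citep{zz} characterize a family of algorithms that includes $(k,t)$-FWL by homomorphism counts and by a bijective pebble game in the style of Hella~\citep{hella}. This offers another route to Theorem~\ref{thm:main}. That route needs the correspondence between colors and games, a separate treatment of $m$-WL (which lies outside their family), and a winning strategy on CFI graphs. Here Proposition~\ref{pro:char} replaces the first two steps and Proposition~\ref{pro:pair} replaces the third.

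\textbf{Parity constructions.} The graphs in Definition~\ref{def:graphs} are F\"urer's version~\citep{furer} of the construction in~\citep{cfi}. Roberson~\citep{roberson} shows that such pairs differ in the number of homomorphisms from the base graph, which for a complete base graph means in the number of cliques. Using a complete base graph and a clique-like witness follows Morris, Rattan and Mutzel~\citep{morris20} and Feng et al.~\citep{feng}. The observation that neighborhood tuples reveal the type of a $(k+t)$-tuple is also from~\citep{feng}. Obtaining a bijection by adding a locally consistent solution of a parity system is a known technique; see Atserias, Bulatov and Dawar~\citep{abd} and, in the form closest to ours, Atserias and Dawar~\citep[Lemma~2]{ad}. Our contribution is to combine these ideas so that the whole hierarchy reduces to checking three rules twice.

\section{Limitations, future works, and conclusions}
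\textbf{Limitations:} We treat the $(k,t)$-FWL hierarchy, and not the separate results of~\citep{feng} on instances of $(k,t)$-FWL+ such as N$^2$-FWL. Like the graphs used in~\citep{feng}, our separating graphs have size exponential in $k+t$, whereas those of~\citep{cfi} have linear size.

\textbf{Future works:} It is natural to ask for which equivariant neighborhoods a restricted form of (R3) describes $(k,t)$-FWL+.

\textbf{Conclusions:} The power of $(k,t)$-FWL is that of a class of functions generated by three rules. One induction over these rules gives the comparisons in the hierarchy and its completeness on small graphs. A second gives its strictness.

\appendix
\section{Detailed proofs}

\subsection{Detailed proof of Proposition~\ref{pro:char}}\label{app:char}
\begin{proof}
\textbf{Colors are features.} We have $\cC^0\in\cF_{k,t}$ by (R1). Equation~(\ref{eq:fwl}) builds $\cC^{l+1}$ from $\cC^l$ by (R2) and a pooling step with $r=k$ and $s=t$. For $(k+1)$-WL, the $j$-th multiset in Equation~(\ref{eq:wl}) does not involve $p_j$, so it is built by (R2) and a pooling step with $r=k$ and $s=1$. Thus every $\cC^l$ and its histogram lie in $\cF_{k,t}$, and $\cF_{k,t}$ separates every pair that $\cA$ distinguishes.

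\medskip
\textbf{Stable colors determine features.} Suppose that $\cA$ does not distinguish $G$ and $H$. Let $\cC$ be its stable coloring on the two graphs, and let $m=k+t$. We say that one quantity \emph{determines} another if the second is a function of the first, with the same function for all tuples of both graphs. By stability and the injectivity of HASH, a color under $\cC$ determines the multisets in its own update. On $m$-tuples $\bp=(\bv,\bw)$, define
\[
\chi(\bp)=\cC(\bp)\quad\text{for WL},\qquad\qquad
\chi(\bp)=\big(\cC(\bu)\mid\bu\in Q^F_{\bw}(\bv)\big)\quad\text{for FWL}.
\]
In both cases $\chi$ has three properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=36pt]
\item $\chi(\bp)$ determines $\tp(\bp)$.
\item For each $k$-element set $I\subseteq[m]$, $\chi(\bp)$ determines $\lbbr\chi(\bq)\mid\bw\in V^t\rbbr_t$, where $\bq$ lists the entries $p_i$ ($i\in I$) and $w_1,\ldots,w_t$ in an order depending only on $I$.
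\item Some value of $\chi$ occurs in both $G$ and $H$.
\end{enumerate}
For WL, (P1) and (P3) are immediate, and (P2) holds with $\bq=\bp_{w/j}$, where $j$ is the position outside $I$. For FWL, (P1) holds because $k\ge2$, so any two positions of $\bp$ occur together in a member of the neighborhood tuple. For (P2), take $\bq=(\bu,\bw)$, where $\bu$ is the member with positions $I$. Its color is a component of $\chi(\bp)$, and the required multiset is the one in its update. For (P3), take $k$-tuples of equal color in $G$ and $H$. Their updates contain the same hierarchical multiset of values of $\chi$.

Call a function $f$ of arity $r$ \emph{readable} if $\chi(\bp)$ determines $f(\bp_\sigma)$ for every $\sigma\in[m]^r$. By (P3), a readable function of arity $0$ satisfies $f(G)=f(H)$. So it suffices to show that all features are readable, and we check the three rules.

(R1) Types are readable by (P1).

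(R2) Combination preserves readability, since a selection from a selection is a selection.

(R3) Let $f$ be readable and $g(\bv)=\lbbr f(\bv,\bw)\mid\bw\in V^s\rbbr_s$, where $\bv$ has length $r\le k$ and $r+s\le m$. We may assume $s\le t$. Otherwise, first pool $w_1,\ldots,w_t$, which leaves $r+s-t\le k$ arguments, and then pool the remaining nodes one at a time, reordering arguments by (R2). Given $\sigma\in[m]^r$, choose a $k$-element set $I\subseteq[m]$ containing $\sigma_1,\ldots,\sigma_r$, and take $\bq$ from (P2). The tuple $(\bp_\sigma,w_1,\ldots,w_s)$ is a fixed selection from $\bq$, so its value under $f$ is a function of $\chi(\bq)$. Applying this function to the innermost elements of the multiset in (P2), we see that $\chi(\bp)$ determines
\[
\lbbr f(\bp_\sigma,w_1,\ldots,w_s)\mid\bw\in V^t\rbbr_t .
\]
The inner $s$ levels of this multiset form $g(\bp_\sigma)$, and the outer $t-s$ levels only repeat that value. Hence $g$ is readable.
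\end{proof}

\subsection{Detailed proof of Proposition~\ref{pro:pair}}\label{app:pair}
\begin{proof}
\textbf{Cliques.} The nodes $(i,0)$, $i\in J$, form a clique in $G_m$. A clique on $m+1$ nodes of $H_m$ would have one node of each index, and their vectors would be the rows of a symmetric matrix with zero diagonal. The entries of such a matrix sum to $0$ in $\mathbb{F}_2$, whereas the row sums prescribed by $H_m$ add up to $1$.

\medskip
\textbf{Features.} A \emph{shift} is a matrix $A\in\mathbb{F}_2^{J\times J}$ whose rows satisfy $(i,A_i)\in V(H_m)$ for all $i\in J$. For example, the matrix whose only nonzero entry is $A_{01}$ is a shift. Every shift defines a bijection
\[
V(G_m)\to V(H_m),\qquad A\cdot(i,x)=(i,x+A_i),
\]
which we apply to tuples entrywise. We say that $A$ \emph{fits} a tuple $\bv$ of $G_m$ if $A_{ij}=A_{ji}$ for all indices $i,j$ of nodes in $\bv$. Call a function $f$ \emph{invariant} if $f(\bv)=f(A\cdot\bv)$ whenever $A$ fits $\bv$. Every shift fits the empty tuple, so an invariant function of arity $0$ satisfies $f(G_m)=f(H_m)$. It suffices to show that all features are invariant, and again we check the three rules.

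(R1) A shift preserves indices, equality and inequality of nodes. If $A_{ij}=A_{ji}$, then $x_j=y_i$ is equivalent to $x_j+A_{ij}=y_i+A_{ji}$. So a shift that fits $\bv$ preserves $\tp(\bv)$.

(R2) Combination preserves invariance, since a shift that fits $\bv$ fits every selection from $\bv$.

(R3) Pooling one node at a time, we need only consider $g(\bv)=\lbbr f(\bv,w)\mid w\in V\rbbr$, where $f$ is invariant and $\bv$ has length at most $m-1$. Let $A$ fit $\bv$, and let $S$ be the set of indices of nodes in $\bv$. We obtain a matrix $B$ from $A$ by changing each row $i\notin S$ as follows. First set $B_{ij}=A_{ji}$ for all $j\in S$. Then restore the sum of the row by flipping, if necessary, one entry in a column outside $S\cup\{i\}$. Such a column exists because
\[
|S\cup\{i\}|\le m<|J| .
\]
The matrix $B$ is a shift, and it fits $(\bv,w)$ for every node $w$ of $G_m$. The rows in $S$ are unchanged, so $B\cdot\bv=A\cdot\bv$. Since $B$ acts bijectively,
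\[
g(\bv)=\lbbr f(A\cdot\bv,\,B\cdot w)\mid w\in V(G_m)\rbbr=\lbbr f(A\cdot\bv,\,w')\mid w'\in V(H_m)\rbbr=g(A\cdot\bv).\qedhere
\]
\end{proof}

\subsection{Detailed proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $m=k+t$, and let $T_r$ be the histogram of $\tp$ on $r$-tuples. Recall that $T_m\in\cF_{k,t}$.

(a) Suppose that $G$ has at most $m$ nodes and that $(k,t)$-FWL does not distinguish it from $H$. By Proposition~\ref{pro:char}, $T_m(G)=T_m(H)$, and in particular $|V(G)|=|V(H)|$. Take an $m$-tuple $\bp$ containing every node of $G$, and a tuple $\bp'$ of the same type in $H$. Then $p_i\mapsto p'_i$ is an isomorphism.

(b) Proposition~\ref{pro:char} describes $(k,1)$-FWL and $(k+1)$-WL by the same class, so they are equivalent for every $k\ge2$. Together with Inclusion~(\ref{eq:incl}), it gives $(k,t)$-FWL $\preceq(m-1,1)$-FWL $\simeq m$-WL.

(c) By Proposition~\ref{pro:char} and Inclusion~(\ref{eq:incl}), both $(k,t+1)$-FWL and $(k+1,t)$-FWL are at least as powerful as $(k,t)$-FWL. Their classes contain $T_{m+1}$, which reveals whether there is a clique on $m+1$ nodes. By Propositions~\ref{pro:char} and~\ref{pro:pair}, both tests therefore distinguish $G_m$ and $H_m$, while $(k,t)$-FWL does not.
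\end{proof}

\begin{remark}
We follow the standard convention that $\tp$ records equalities. The description in Appendix~A.2 of~\citep{feng} lists only colors and adjacencies. Under that reading, the only change is in part~(a). The histogram $T_m$ determines $|V|$ and hence $T_r$ for all $r\le m$. Subtracting the tuples with repeated entries, by induction on $r$, gives the number of repetition-free $r$-tuples of each type. One then takes $\bp$ and $\bp'$ repetition-free of length $|V(G)|$.
\end{remark}

\end{document}
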